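\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Interpolation off the rectangular grid,\\ and its subexponential stability in tensor powers of analytic bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Empirical interpolation with a tensor-product basis is usually done on a rectangular grid, where the stability constants of the directions multiply. With $M$ basis functions, the loss is then in general a power of $M$. This paper shows that the loss in conditioning can be reduced to $M^{o(1)}$, with no additional sample, when the same analytic basis is used in $d$ directions and $d\to\infty$. Let $X$ be a fixed $m$-dimensional space of real-analytic functions on a connected manifold, restricted to a compact domain, and let $M=m^d$. We prove that there are exactly $M$ points at which the normalized Vandermonde matrix of an orthonormal tensor basis of $X^{\otimes d}$ has condition number $M^{o(1)}$. Consequently, there are interpolation points with Lebesgue constant at most $M^{1/2+o(1)}$. The exponent $1/2$ cannot be lowered uniformly in $X$, while for suitable $X$ the exponent of the best grid is arbitrarily close to $1$. If $X$ contains the constants, the $L^2$ interpolation error can be kept within a factor $M^{o(1)}$ of the best uniform error. The points are assembled from permutation-invariant sets by means of Schur--Weyl duality. The result is an existence theorem: no rate is given for the $o(1)$, and the points are not confined to a prescribed finite mesh.
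\end{abstract}

\section{Introduction}

Models with many spatial or parametric variables are too expensive to simulate repeatedly, and model order reduction replaces them by small systems. A non-linear term keeps its full cost under this reduction unless it can be recovered from a few samples. The empirical interpolation method (EIM) \cite{EIM} and its discrete versions DEIM \cite{DEIM} and Q-DEIM \cite{QDEIM} recover it from exactly as many samples as there are basis functions. In return, the best approximation error is amplified by a stability constant, which depends on the position of the samples.

For a tensor basis, DEIM can be applied separately in each direction \cite{KS}. Tripathi, Shekhawat and Weiland \cite{TSW} proved that greedy selection on the whole two-factor basis, taken in lexicographic order, returns the same rectangular grid. They regard this as a basic limitation of such methods. Grids are excellent for special bases; for polynomials on the cube, the Gauss--Lobatto grid maximizes the Vandermonde determinant \cite{BTW}. However, stability constants multiply on a grid. With $m$ functions in each of $d$ directions, any loss in one direction becomes a power of the dimension $M=m^d$.

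For points in arbitrary position, one can use the theory of general $M$-dimensional spaces. With $M$ samples, the Lebesgue constant can be made at most $M$, and this order is sharp \cite{Novak}. The $L^2$ error can be made at most $2M+1$ times the best uniform error \cite{DC}. If the number of samples is multiplied by a constant, least squares improves these factors to $O(\sqrt M)$ and $O(1)$, respectively \cite{Tem,DC,KPUU}, by way of spectral sparsification \cite{BSS}. These improvements disappear as the number of samples approaches $M$.

Two questions therefore arise for tensor bases. Is the exponential loss in $d$ caused by the grid, or is it inherent in using exactly $M$ samples? Can interpolation reach the error bounds of oversampled least squares? We answer both at the level of exponents, for tensor powers of a fixed analytic space as $d\to\infty$. There are exactly $M$ points with condition number $M^{o(1)}$ (Theorem~\ref{thm:main}). This gives the oversampled bound in the uniform norm up to a factor $M^{o(1)}$ (Corollary~\ref{cor:leb}), and likewise in $L^2$ if, for instance, the space contains the constants (Corollary~\ref{cor:l2}). We are not aware of an earlier result of this kind.

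The proof draws on several known ideas. These are typical subspaces \cite{Sch}, the resolvent method for sample covariance matrices \cite{BZ} (see \cite{AHH} for random product vectors), operator scaling under a spectral gap \cite{KLR}, and the absorbing method of combinatorics \cite{RRS}. We prove the versions that we need. The central observation is that a permutation orbit of product vectors contributes exactly one column to its own Schur--Weyl block, and otherwise contributes only to more dominant blocks. The blocks can thus be completed one after another.

Section~\ref{sec:2} states the main theorem and studies random product vectors. The interpolation points are constructed in Section~\ref{sec:3}. Error bounds and examples follow in Section~\ref{sec:4}. The appendices contain the standard results used and the proof of a scaling lemma.

\subsection{Notations}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $A^+$ the pseudo-inverse. The semidefinite order is written $\preceq$, and $[A,B]=AB-BA$. The orthogonal projection onto $W$ is $P_W$. An isometry is a matrix with orthonormal columns. We put $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$.

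\section{Multivariate approximation using tensor bases}\label{sec:2}

Let $\mathcal M$ be a connected real-analytic manifold. Let $\Omega\subset\mathcal M$ be a non-empty compact set which is the closure of its interior. Let $X$ be a space of real-analytic functions $\mathcal M\to\C$ of dimension $m\ge2$; real spaces are covered by complexification. Let $\mu$ be a probability measure on $\Omega$ for which $\|\cdot\|_{L^2(\mu)}$ is a norm on $X$. For an orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_m)^T$, put
\[
K(x)=\|\varphi(x)\|^2,\qquad K_d(x_1,\dots,x_d)=K(x_1)\cdots K(x_d),\qquad M=m^d .
\]

\begin{definition}
A \emph{mask} is a set $\Xi\subset\Omega^d$ of exactly $M$ points at which $K_d>0$. Its \emph{normalized Vandermonde matrix} $T_\Xi$ has the unit columns $K_d(\xi)^{-1/2}\varphi(\xi_1)\otimes\dots\otimes\varphi(\xi_d)$, $\xi\in\Xi$.
\end{definition}

If $T_\Xi$ is invertible, every function $f$ on $\Omega^d$ has a unique interpolant $\mathcal I_\Xi f=\sum_\xi f(\xi)\psi_\xi$ in $X^{\otimes d}$. For a rectangular grid, $T_\Xi$ is a Kronecker product. Its condition number is then at least the $d$-th power of the best condition number in one direction. The main result removes this exponential growth.

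\begin{theorem}\label{thm:main}
Let $\Omega$, $X$ and $\mu$ be as above, and let $\varepsilon>0$. For all sufficiently large $d$ there is a mask $\Xi$ such that
\begin{equation}\label{eq:mz}
M^{-\varepsilon}\|f\|_{L^2(\mu^d)}^2\le\sum_{\xi\in\Xi}\frac{|f(\xi)|^2}{K_d(\xi)}\le M^{\varepsilon}\|f\|_{L^2(\mu^d)}^2\qquad\text{for all } f\in X^{\otimes d}.
\end{equation}
The coordinates of the points may be required to lie in any fixed neighbourhood of the support of $\mu$.
\end{theorem}

\subsection{Reduction to Product Vectors}

Let $\mathcal U$ be a set of unit vectors in $\C^m$, and let $\nu$ be a probability measure whose support is contained in $\mathcal U$. We make three assumptions.
\begin{itemize}
\item[(H1)] $\int uu^*\,d\nu(u)=I/m$.
\item[(H2)] Every linear hyperplane has $\nu$-measure zero.
\item[(H3)] There is $C_0$ such that, for every $u\in\operatorname{supp}\nu$, unit vector $y$ and $0<\delta\le\frac12$, some $u'\in\mathcal U$ satisfies $\|u'-u\|\le\delta$ and $|y^*u'|\ge\delta^{C_0}$.
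\end{itemize}
A \emph{$d$-word} is a vector $u_1\otimes\dots\otimes u_d$ with all $u_i\in\mathcal U$. A \emph{random $d$-word} has independent factors with law $\nu$. Let $\kappa_d$ be the infimum of the condition numbers of square matrices whose columns are $d$-words.

\begin{theorem}\label{thm:words}
If $m\ge2$ and (H1)--(H3) hold, then $\kappa_d^{1/d}\to1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:words}]
Let $O$ be the set of interior points of $\Omega$ which lie in the given open neighbourhood and satisfy $K>0$. A non-zero analytic function vanishes only on a closed null set, so the closure of $O$ contains $\operatorname{supp}\mu$. Given $\varepsilon'>0$, we can therefore find an absolutely continuous probability measure $\mu'$, compactly supported in $O$, for which the Gram matrix of $\varphi$ is within $\varepsilon'$ of $I$. Replacing $\mu$ by $\mu'$ changes $\|f\|^2$ and $K_d$ by factors of at most $(1-\varepsilon')^{-d}$. Thus it suffices to treat $\mu=\mu'$.

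Put $u(x)=\varphi(x)/\|\varphi(x)\|$ and $\mathcal U=u(O)$, and let $\nu$ be the image of $K\mu/m$ under $u$. Then (H1) and (H2) hold. For a unit vector $y$, the function $y^*\varphi$ does not vanish to infinite order anywhere. By compactness there are $q$ and $c>0$ such that, for all unit $y$ and all $x\in\operatorname{supp}\mu$, some derivative of order at most $q$ has modulus at least $c$ at $x$, in one of finitely many charts. By Taylor's formula, the maximum of $|y^*\varphi|$ on the ball of small radius $\rho$ about $x$ is at least $c'\rho^q$. Since $u$ is Lipschitz near $\operatorname{supp}\mu$, (H3) follows.

For $f=y^*(\varphi\otimes\dots\otimes\varphi)$ we have $\|f\|=\|y\|$, and the sum in \eqref{eq:mz} is $\|T_\Xi^*y\|^2$. The number $1$ lies between the extreme singular values of $T_\Xi$, because its columns are unit vectors. Hence Theorem~\ref{thm:words} gives \eqref{eq:mz}.
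\end{proof}

\emph{The proof of Theorem~\ref{thm:words} meets three difficulties. First, we need well-conditioned families of words that nearly span the space. Second, completing such a family costs a factor that grows with the size of the matrix, so the matrix has to split into blocks much smaller than $M$. Third, one set of words must make all these blocks square and invertible at once.} The first difficulty is treated in the rest of this section, and the other two in Section~\ref{sec:3}.

\subsection{Random Words}

Put $b_q=\max_{\|y\|=1}\int|y^*u|^{2q}\,d\nu(u)$ for $q\ge1$.

\begin{lemma}\label{lem:mom}
We have $b_2=m^{-1-\gamma}$ for some $\gamma\in(0,1]$, and $b_q\to0$ as $q\to\infty$. A random $t$-word $v$ satisfies $\E\|Bv\|^{2q}\le b_q^t\|B\|_F^{2q}$ for every matrix $B$.
\end{lemma}

\begin{proof}
By (H2), $0<|y^*u|<1$ almost surely. With (H1) and compactness this gives $m^{-2}\le b_2<m^{-1}$, and Dini's theorem gives $b_q\to0$. For $t=1$, the last claim is the triangle inequality in $L^q$, applied to the sum over the rows of $B$. For $v=u\otimes v'$ we have $Bv=B(v')u$ and $\|B(v')\|_F=\|B'v'\|$, where $B'$ is a rearrangement of the entries of $B$. The claim follows by induction.
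\end{proof}

\begin{lemma}\label{lem:res}
Let $k=m^t$, and let $Y_1,\dots,Y_n$ be isometries into $\C^r$ with $\sum_iY_iY_i^*=akI$, where $0<a\le2$. Let $v_1,\dots,v_n$ be independent random $t$-words, and put
\[
T=[Y_1\otimes v_1,\dots,Y_n\otimes v_n],\qquad Q=(TT^*+\delta I)^{-1}.
\]
If $0<\delta<1$ and $k^\gamma\ge r^4\delta^{-8}$, then
\begin{equation}\label{eq:res}
(1-a-7\delta)I\preceq\delta\,\E Q\preceq\big((1-a)_++9\sqrt\delta\big)I .
\end{equation}
Among the $\min(a,1)kr$ singular values of $T$, the expected number below $\sqrt\delta$ is at most $18\sqrt\delta\,kr$.
\end{lemma}

\begin{proof}
Discard the $Y_i$ that have no columns, so that $n\le2kr$. Put $Z_i=Y_i\otimes v_i$. Then $\E Z_iZ_i^*\preceq I/k$ and $\sum_i\E Z_iZ_i^*=aI$. Let $Q_i$ be the resolvent with $Z_i$ omitted, and let $\bar Q=\E Q$. The Woodbury identity gives
\begin{equation}\label{eq:wood}
QZ_i=Q_iZ_i(I+Z_i^*Q_iZ_i)^{-1},\qquad 0\preceq Q_i-Q\preceq Q_iZ_iZ_i^*Q_i .
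\end{equation}
In particular, $\|\E Q_i-\bar Q\|\le1/(k\delta^2)\le\delta^6/r$.

Let $Z$ be a fixed isometry with at most $r$ columns. By \eqref{eq:wood},
\[
\|Z^*(Q_j-Q)Z\|_F\le\|Z^*Q_jZ_j\|_F^2=\|B_jv_j\|^2,
\]
where $B_j$ is independent of $v_j$ and $\|B_j\|_F^2\le r/\delta^2$. By Lemma~\ref{lem:mom} and the Efron--Stein inequality (A1), the variance of $Z^*QZ$ in the Frobenius norm is at most $nk^{-1-\gamma}r^2\delta^{-4}\le2\delta^4/r$. The same bound holds for $Z^*Q_iZ$. The matrix
\[
\Delta_i=(I+Z_i^*Q_iZ_i)^{-1}-(I+Z_i^*\bar QZ_i)^{-1}
\]
has norm at most $\|Z_i^*(Q_i-\bar Q)Z_i\|$. Hence $\E(\|\Delta_i\|^2\mid v_i)\le(2.5\,\delta^2)^2/r$.

Now use the identity $I=\delta\bar Q+\sum_i\E\,Q_iZ_i(I+Z_i^*Q_iZ_i)^{-1}Z_i^*$. For unit vectors $x,y$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_i\E\,x^*Q_iZ_i\Delta_iZ_i^*y\Big|^2\le\sum_i\E\|Z_i^*Q_ix\|^2\cdot\sum_i\E\|\Delta_i\|^2\|Z_i^*y\|^2\le\frac{2r}{\delta^2}\cdot\frac{2(2.5\,\delta^2)^2}{r}=25\delta^2 .
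\]
After this replacement, the remaining factor $Q_i$ is independent of the rest of its term. Replacing its mean by $\bar Q$ costs at most $(n/k)\delta^6/r\le2\delta$ in total. Therefore
\[
\|\bar QB-I\|\le7\delta,\qquad\text{where}\quad B=\delta I+\sum_i\E\,Z_i(I+Z_i^*\bar QZ_i)^{-1}Z_i^* .
\]
Let $q_-\le q_+$ be the extreme eigenvalues of $\bar Q$. The spectrum of $B$ lies between $\delta+a/(1+q_+)$ and $\delta+a/(1+q_-)$. Testing $\bar QB$ on the two extreme eigenvectors of $\bar Q$ gives
\[
\delta q_-\ge1-a-7\delta,\qquad \delta q_+\le1-a+7\delta+\frac a{1+q_+}.
\]
Either $\delta q_+\le\sqrt\delta$, or the last term is at most $2\sqrt\delta$. This proves \eqref{eq:res}. The final claim follows from $\delta\tr Q=(1-a)_+kr+\sum_j\delta/(s_j^2+\delta)$, where the $s_j$ are the singular values of $T$.
\end{proof}

\subsection{Completion by Maximum Volume}

The following is the usual maximum-volume argument, with a separate set of candidates for each column.

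\begin{lemma}\label{lem:vol}
Let $\mathcal C$ be a subspace of dimension $c\ge1$, and let $\sigma>0$. Let $O_1,\dots,O_c$ be sets of unit vectors with $\sup_{w\in O_i}|w^*y|\ge\sigma\|y\|$ for all $y\in\mathcal C$ and all $i$. Then there are $w_i\in O_i$ such that
\[
\Big(\sum_i|w_i^*y|^2\Big)^{1/2}\ge\frac{\sigma}{2\sqrt c}\|y\|\qquad\text{for all }y\in\mathcal C.
\]
\end{lemma}

\begin{proof}
The projection of each $O_i$ spans $\mathcal C$, so some choice of the $w_i$ has non-zero projected volume. Take a choice with at least half of the supremal volume, and let $y_i\in\mathcal C$ satisfy $w_j^*y_i=\delta_{ij}$. By Cramer's rule, $|w^*y_i|\le2$ for $w\in O_i$, so $\|y_i\|\le2/\sigma$. Now expand $y=\sum_i(w_i^*y)y_i$.
\end{proof}

We also use the following consequence of block-triangular inversion. Let $[A,A']$ be square. Suppose that $A$ is bounded below by $\sigma_1\le1$, that $P_{(\ran A)^\perp}A'$ is bounded below by $\sigma_2\le1$, and that $\|A'\|\le b$ with $b\ge1$. Then
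\begin{equation}\label{eq:tri}
\|[A,A']^{-1}\|\le\frac{3b}{\sigma_1\sigma_2}.
\end{equation}

\subsection{Bases with a Large Well-conditioned Part}

\begin{lemma}\label{lem:bases}
Fix $p\in(0,1)$. For all sufficiently large $s$, the following exist in $V=\C^\ell$, where $\ell=m^s$.
\begin{enumerate}
\item[(i)] A random basis $g=[A,A']$ of $s$-words, with finitely many values, such that $W=\ran A$ satisfies
\[
\|A\|,\|A^+\|\le\log^4\ell,\qquad\|g^{-1}\|\le\ell^2,\qquad\E P_{W^\perp}\preceq pI .
\]
\item[(ii)] A basis $g_0$ of $s$-words with $\|g_0\|\le\log\ell$, whose $i$-th vector has squared distance at least $(\ell-i+1)/(2\ell)$ from the span of the preceding ones.
\item[(iii)] A random vector $u$ with $\E uu^*=I/\ell$, whose values are finitely many $s$-words and include a basis of pairwise non-orthogonal vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\sigma=p/50$. Let the columns $v_i$ of $T$ be $n=\lfloor(1-\sigma)\ell\rfloor$ independent random $s$-words. By the matrix Bernstein inequality (A3), $\|T\|^2\le3\log\ell$ with probability $1-o(1)$. We use Lemma~\ref{lem:res} with $r=1$ and two values of $\delta$.

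First take $\delta=\log^{-4}\ell$, and condition on $v_i$. Since $Q_i\succeq Q$, the mean of $v_i^*Q_iv_i$ is at least $(\sigma-7\delta)/\delta\ge\sigma/(2\delta)$. Reveal the other columns one at a time. By \eqref{eq:wood} and Lemma~\ref{lem:mom}, the martingale differences have conditional variance at most $\ell^{-1-\gamma}\delta^{-4}$ and $q$-th absolute moment at most $2^qb_q^s\delta^{-2q}$. Fix $q\ge4/\gamma$ with $b_q\le m^{-3}$. By (A2), the $q$-th absolute central moment of $v_i^*Q_iv_i$ is $O(\ell^{-2}\delta^{-2q})$. Thus, with probability $1-o(1)$, all $n$ of these variables are within $1$ of their conditional means. In that case the matrix $N=\delta(T^*T+\delta I)^{-1}=I-T^*QT$ satisfies
\[
N_{ii}=(1+v_i^*Q_iv_i)^{-1}\le2\delta/\sigma\qquad\text{for all }i.
\]

Put each index into a set $J$ independently with probability $\varrho=\log^{-2}\ell$, and let $A$ consist of the other columns. Let $P_J$ be the coordinate projection. The matrix $N^{1/2}(P_J-\varrho I)N^{1/2}$ is a sum of independent centred terms of norm at most $2\delta/\sigma$, with total variance at most $2\varrho\delta/\sigma$. By (A3), its norm is at most $\varrho/2$ with probability $1-o(1)$. Then
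\[
\|P_{J^c}NP_{J^c}\|=\|N^{1/2}P_{J^c}N^{1/2}\|\le1-\varrho/2 .
\]
Since $T^*T\succeq\delta(I-N)$, we obtain $A^*A\succeq(\delta\varrho/2)I$. Thus $\|A^+\|\le\log^4\ell$.

Next take $Q'=(TT^*+\sigma^2I)^{-1}$, for which $\sigma^2\E Q'\preceq11\sigma I$. A unit vector $x$ can be written as $x=Tc+\sigma^2Q'x$, where $c=T^*Q'x$ and $\|c\|\le1/\sigma$. On the good events above,
\[
\dist(x,W)^2\le2\sigma^2x^*Q'x+6\log\ell\,\|P_Jc\|^2 .
\]
The right side has mean at most $22\sigma+o(1)$. After conditioning on the good events, we therefore have $\E P_{W^\perp}\preceq pI$. By Carath\'eodory's theorem, finitely many values of $A$ suffice to realize this mean.

Finally, complete each $A$ by Lemma~\ref{lem:vol}, with $\mathcal C=W^\perp$ and all $s$-words as candidates. By (H1), its hypothesis holds with the constant $\ell^{-1/2}$. Then \eqref{eq:tri} gives $\|g^{-1}\|\le6\ell^{3/2}\log^4\ell\le\ell^2$.

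(ii) Let $h=\lfloor\frac12\log^2\ell\rfloor$. By (A3), there are $h\ell$ words with $\frac h2I\preceq\sum vv^*\preceq2hI$. Their mean squared distance from any subspace of dimension $i-1$ is at least $(\ell-i+1)/(2\ell)$. Select $g_0$ from them greedily.

(iii) By (H2) and Fubini's theorem, a random word avoids any given hyperplane almost surely. Hence the support of its law contains a basis of pairwise non-orthogonal vectors. The mean $I/\ell$ lies in the relative interior of the convex hull of the matrices $vv^*$, with $v$ in this support. It is therefore a finite convex combination in which this basis has positive weights.
\end{proof}

\section{Construction of the Interpolation Points}\label{sec:3}

This section proves Theorem~\ref{thm:words}. Fix $p\in(0,1)$. Fix $s$ so large that Lemma~\ref{lem:bases} holds and $3\le2\log^4\ell\le\ell^{p/2}$, and fix the objects given by that lemma. The remaining parameter is an integer $G\to\infty$. Constants $C$ and $O(\cdot)$ may depend on everything except $G$. Put
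\[
L=G^2,\qquad D=GL=G^3,\qquad\eta=(e/4)^{pG},\qquad\vartheta=1/\ell-\eta .
\]

\subsection{Permutation-invariant Pieces}

Divide the factors of $V^{\otimes D}$ into $G$ groups of size $L$. The group $\Gamma=\mathfrak S_L^G$ permutes the factors within each group. A \emph{shape} is a $G$-tuple of partitions of $L$ into at most $\ell$ parts. Shapes are ordered by dominance in every component, written $\unrhd$. Schur--Weyl duality (A4) gives an orthogonal decomposition over shapes,
\[
V^{\otimes D}=\bigoplus_\lambda H_\lambda\otimes[\lambda],\qquad r_\lambda=\dim H_\lambda,\qquad\sum_\lambda r_\lambda\le(L+1)^{\ell^2G},
\]
where $\Gamma$ acts irreducibly on $[\lambda]$. Each $\Gamma$-orbit of strings in $[\ell]^D$ has a shape, obtained by sorting the multiplicities of the letters in each group. Let $w(\alpha)\ge1$ be the number of orbits of shape $\alpha$.

\begin{definition}
Let $g_1,\dots,g_G$ be bases of $V$ made of $s$-words. A \emph{piece} $B$ is the matrix formed by the columns of $g_1^{\otimes L}\otimes\dots\otimes g_G^{\otimes L}$ whose indices lie in a given $\Gamma$-invariant subset of $[\ell]^D$. We write $n_B(\alpha)$ for the number of orbits of shape $\alpha$ in this subset, and $P_B$ for the projection onto $\ran B$.
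\end{definition}

The range of a piece is $\Gamma$-invariant and is isomorphic to the permutation representation on its indices. It thus equals $\bigoplus_\lambda(\ran Y_{B,\lambda})\otimes[\lambda]$ for some isometries $Y_{B,\lambda}$ into $H_\lambda$, possibly with no columns. By Young's rule (A4),
\begin{equation}\label{eq:young}
\operatorname{rank}Y_{B,\lambda}=\sum_\alpha c_{\lambda\alpha}n_B(\alpha),\qquad r_\lambda=\sum_\alpha c_{\lambda\alpha}w(\alpha).
\end{equation}
Here $c_{\lambda\alpha}\ge0$, $c_{\lambda\lambda}=1$, and $c_{\lambda\alpha}=0$ unless $\lambda\unrhd\alpha$.

We use two kinds of pieces. The \emph{absorber} of shape $\alpha=(\alpha^1,\dots,\alpha^G)$ uses the basis $g_0$ in all groups. It consists of the single orbit in which letter $i$ occurs $\alpha^j_i$ times in group $j$. Its isometry into $H_\alpha$ is one unit vector, which we denote by $h_\alpha$.

\begin{lemma}\label{lem:abs}
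The singular values of every absorber lie in $[\ell^{-5pD},\ell^{5pD}]$.
\end{lemma}

\begin{proof}
The norm is at most $\log^D\ell$. Let $U$ be the triangular factor in the QR factorization of $g_0$. An entry $(x,y)$ of $U^{\otimes D}$ vanishes unless $x\le y$ in every position, and within one orbit this forces $x=y$. The principal submatrix on the orbit is therefore $\prod_{i,j}U_{ii}^{\alpha_i^j}$ times the identity. Both $\alpha_i^j$ and $\log\frac{\ell-i+1}{2\ell}$ are non-increasing in $i$, and the latter has average at least $-\log(2e)$. By Lemma~\ref{lem:bases}(ii) and Chebyshev's sum inequality, the product has modulus at least $(2e)^{-D/2}$. The claim follows from the choice of $s$.
\end{proof}

The second kind is random. Choose $j\in[G]$ and $\tau\in[L]$ uniformly, and choose $u$ as in Lemma~\ref{lem:bases}(iii), all independently. For a matrix $F$ on $V$, let $\pi_j(F)$ be the sum of the $L$ copies of $F$ acting on the individual factors of group $j$. The eigenvalues of $\pi_j(uu^*)$ lie in $\{0,\dots,L\}$. Let $P^0$ be its spectral projection for the eigenvalues at least $\tau$. Then
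\begin{equation}\label{eq:p0}
\E(P^0\mid j,u)=\pi_j(uu^*)/L,\qquad\E P^0=I/\ell .
\end{equation}

\begin{lemma}\label{lem:mainpiece}
For large $G$ there is a random piece $B$, called the \emph{main piece}, with $e^{O(G\log G)}$ values and the following properties.
\begin{enumerate}
\item[(a)] $\E n_B(\alpha)=\vartheta w(\alpha)$ for every shape $\alpha$.
\item[(b)] $P_B\preceq P^0$ and $\E(P^0-P_B)\preceq2\ell\eta I$.
\item[(c)] The singular values of $B$ lie in $[\ell^{-5pD},\ell^{5pD}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each value of $u$, fix a basis of words that starts with $u$, and use it as $g_j$. For $i\ne j$, let $g_i=[A_i,A_i']$ be independent bases from Lemma~\ref{lem:bases}(i), and put $W_i=\ran A_i$. Let $B'$ consist of the columns which contain $u$ at least $\tau$ times in group $j$, and which contain altogether at most $2pD$ letters from the $A_i'$ in the other groups.

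Put $N_i=\pi_i(P_{W_i^\perp})$. On the groups $i\neq j$, the columns with at most $2pD$ letters from the $A'_i$ span the spectral subspace $\{\sum_{i\ne j}N_i\le2pD\}$. Indeed, both spaces are the sum of the tensor products having $V$ in at most $2pD$ positions and the appropriate $W_i$ elsewhere. The same reasoning applies to the line $\C u$ in group $j$. Hence
\[
P_{B'}=P^0\cdot\mathbf 1\Big[\sum_{i\ne j}N_i\le2pD\Big].
\]
Given $j$, the $N_i$ are independent, act on different groups, and satisfy $0\preceq N_i\preceq LI$ and $\E N_i\preceq pLI$. Since $2^x\le1+x$ on $[0,1]$,
\begin{equation}\label{eq:chern}
\E\,\mathbf 1\Big[\sum_{i\ne j}N_i>2pD\Big]\preceq2^{-2pG}\,\E\prod_{i\ne j}(I+N_i/L)\preceq\eta I .
\end{equation}

A uniformly random orbit of shape $\alpha$ is obtained from a fixed one by permuting the alphabet uniformly and independently in each group. It passes the test in group $j$ with probability $1/\ell$. Its numbers of letters from the $A_i'$ are independent, lie in $[0,L]$, and have means at most $pL$. The scalar form of \eqref{eq:chern} thus gives
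\[
\vartheta w(\alpha)\le\E n_{B'}(\alpha)\le w(\alpha)/\ell .
\]
Draw one further independent uniform variable $\zeta\in[0,1]$. Obtain $B$ from $B'$ by keeping the orbits of shape $\alpha$ exactly when $\zeta\le\vartheta w(\alpha)/\E n_{B'}(\alpha)$. This gives (a). Nothing is removed when $\zeta\le1-\ell\eta$, so (b) follows from \eqref{eq:chern}. The piece $B'$ has $e^{O(G)}$ values, and there is one threshold for $\zeta$ per shape. This bounds the number of values of $B$.

For (c), put $\Theta_i=P_{W_i}+\ell^{-2}P_{W_i^\perp}$. Then $\|g_i^{-1}\Theta_i\|\le2\log^4\ell$. The inverse of $\bigotimes_{i\ne j}\Theta_i^{\otimes L}$ has norm at most $\ell^{4pD}$ on $\ran B'$. Therefore
\[
\|B'^{+}\|\le C^L\ell^{4pD}(2\log^4\ell)^D\le\ell^{5pD},
\]
where $C^L$ accounts for group $j$. The same bound for $\|B'\|$ follows from $\|[A_i,\ell^{-2}A_i']\|\le2\log^4\ell$. Removing columns preserves both bounds.
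\end{proof}

From now on, let $R=\lceil e^{C_1G\log G}\rceil$. The constant $C_1\ge1$ is chosen so that $R$ bounds both $\sum_\lambda r_\lambda$ and the number of values of the main piece. By \eqref{eq:young}, $R$ also bounds $\sum_\alpha w(\alpha)$ and the number of shapes. For large $G$ we have $1/R\le\eta$, and moreover $\log^2R=o(D)$.

\subsection{Balancing the Blocks}

Lemma~\ref{lem:res} requires projections whose sum is exactly a multiple of the identity. We arrange this by a bounded change of basis. The next lemma is a variant of the scaling theorem in \cite{KLR}, and it is proved in Appendix~\ref{app:scale}.

\begin{lemma}\label{lem:scale}
Let $P$ be a random orthogonal projection on $\C^r$ with finitely many values, and let $\rho=\E\tr P/r$. Suppose that $\|\E P-\rho I\|\le\epsilon$, and that $\E\|[P,A]\|_F^2\ge\chi\|A\|_F^2$ for all traceless Hermitian $A$. If $\chi>100\,\epsilon\lceil\log2r\rceil$, there is $0\preceq S\preceq I$ such that the projection onto $e^{S/2}\ran P$ has mean $\rho I$.
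\end{lemma}

\begin{lemma}\label{lem:bal}
Let $G$ be large. Let $B_1,\dots,B_n$ be pieces whose empirical distribution is within total variation distance $\eta$ of the law of the main piece. For every shape $\lambda$ there is $0\preceq S\preceq I$ on $H_\lambda$ such that the projections onto the spaces $e^{S/2}\ran Y_{B_i,\lambda}$ sum to a multiple of the identity.
\end{lemma}

\begin{proof}
All operators in this proof are restricted to $H_\lambda=H_{\lambda^1}\otimes\dots\otimes H_{\lambda^G}$. Let $A$ be traceless and Hermitian. We first prove a spectral gap for $P^0$.

For unit vectors $u,v$ with $c=u^*v\ne0$,
\[
[uu^*,vv^*]=c\,uv^*-\bar c\,vu^*,\qquad[uu^*,[uu^*,vv^*]]=c\,uv^*+\bar c\,vu^*-2|c|^2uu^* .
\]
By Lemma~\ref{lem:bases}(iii), brackets of length at most three in the matrices $uu^*$ therefore span all matrices on $V$. The map $\pi_j$ preserves brackets, and $\|\pi_j(F)\|\le L\|F\|$. The Jacobi identity, followed by \eqref{eq:p0} and Jensen's inequality, gives
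\[
\|[\pi_j(F),A]\|_F\le CL^2\|F\|\max_u\|[\pi_j(uu^*),A]\|_F\le C'L^3\|F\|\,\E\big(\|[P^0,A]\|_F^2\mid j\big)^{1/2}.
\]
Every unitary matrix on $V$ is $e^{iF}$ with $F$ Hermitian and $\|F\|\le\pi$. Conjugation by $e^{i\pi_j(F)}$ moves $A$ by at most $\|[\pi_j(F),A]\|_F$. By Schur's lemma, the Haar average of these conjugations is the map $\mathcal E_j$ which takes the normalized partial trace over $H_{\lambda^j}$ and puts the identity there. The $\mathcal E_j$ are commuting orthogonal projections for the Frobenius inner product, and their product annihilates $A$. Thus
\[
\|A\|_F^2\le\sum_j\|A-\mathcal E_jA\|_F^2\le CGL^6\,\E\|[P^0,A]\|_F^2 .
\]

By Lemma~\ref{lem:mainpiece}(b), $P^0-P_B$ is a projection and $\E\|[P^0-P_B,A]\|_F^2\le8\ell\eta\|A\|_F^2$. Passing to the empirical distribution changes $\E\|[P_B,A]\|_F^2$ by $O(\eta)\|A\|_F^2$, and changes $\E P_B$ by $O(\eta)$. The hypotheses of Lemma~\ref{lem:scale} therefore hold with $\chi=G^{-13}/C$ and $\epsilon=O(\eta)$. Indeed, $\log r_\lambda=O(G\log G)$, while $\eta$ is exponentially small in $G$.
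\end{proof}

\subsection{Final Form of the Mask}

Put $\beta=R^{-10}$. Let $t$ be the least integer such that $k=m^t$ satisfies $k^\gamma\ge R^{324}$. Then $R^{324}\le k\le R^{O(1)}$ and $t=O(\log R)$. We consider lists of pieces $B_i$, each with a $t$-word $v_i$ called its \emph{tail}. The columns of
\[
\mathbf T=[B_1\otimes v_1,\ B_2\otimes v_2,\ \dots]
\]
are $(sD+t)$-words. The \emph{block} of shape $\lambda$ of the list is
\[
T_\lambda=[Y_{B_1,\lambda}\otimes v_1,\ Y_{B_2,\lambda}\otimes v_2,\ \dots],
\]
which has only $kr_\lambda\le R^{O(1)}$ rows. The list is built as follows.

\begin{algo}[Selection of the mask]\ \par
\begin{enumerate}
\item Take many main pieces and a small proportion of absorbers, with random tails.
\item Delete a few pieces, so that every $T_\lambda$ is square and its columns other than those of the absorbers of shape $\lambda$ are independent.
\item Move the tails of a few main pieces slightly, so that the main pieces and $h_\lambda\otimes\C^k$ span $H_\lambda\otimes\C^k$.
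\item For each $\lambda$, from the least to the most dominant, move the tails of the absorbers of shape $\lambda$ slightly, so that $T_\lambda$ becomes invertible.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:words}]
We carry out the four steps with quantitative bounds, for large $G$.

\emph{Step 1.} For each value $B$ of the main piece, take $\lfloor(1-\beta)k\Pr(B)/\vartheta\rfloor$ copies. By Lemma~\ref{lem:mainpiece}(a) and $n_B(\alpha)\le w(\alpha)$, the number of orbits of shape $\alpha$ in these pieces lies between
\begin{equation}\label{eq:count}
\big((1-\beta)k-R\big)w(\alpha)\quad\text{and}\quad(1-\beta)k\,w(\alpha).
\end{equation}
Add $\lceil(1+\frac1{2R})\beta k\rceil w(\alpha)$ absorbers of each shape $\alpha$. Give all pieces independent random tails.

A \emph{bundle} consists of one copy of each value $B$ with $\Pr(B)\ge R^{-2}$. Each such value has at least $k/(2R^2)$ copies. We can thus reserve $\lceil\beta k\rceil$ bundles for each shape, all of them disjoint. They remain in the list.

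For each $\lambda$, consider two test lists.
\begin{itemize}
\item List $\mathrm I_\lambda$ contains all pieces except the absorbers of shape $\lambda$. By \eqref{eq:young}, the number of columns in its block $\lambda$ is positive and at most
\[
(1-\beta)kr_\lambda+\big\lceil(1+\tfrac1{2R})\beta k\big\rceil(r_\lambda-1)\le kr_\lambda-\beta k/2+R\le kr_\lambda .
\]
\item List $\mathrm{II}_\lambda$ contains the main pieces outside all bundles, together with $\lceil5R^3\beta k\rceil$ \emph{auxiliary} absorbers of shape $\lambda$. These have their own independent random tails and are not part of the mask. The bundles contain at most $2R^2\beta k$ pieces. By \eqref{eq:count}, block $\lambda$ of this list therefore has between $kr_\lambda$ and $2kr_\lambda$ columns.
\end{itemize}
The empirical distribution of each test list is within $O(R^{-7})\le\eta$ of the law of the main piece, so Lemma~\ref{lem:bal} applies. Multiply block $\lambda$ on the left by $e^{S/2}\otimes I$, and orthonormalize the columns of each piece. This changes the singular values by a factor of at most $e^{1/2}<2$, and it produces a matrix as in Lemma~\ref{lem:res}. Apply that lemma with $\delta=R^{-40}$. The expected number of singular values of the original block below $\sigma_0=R^{-20}/2$ is at most $18R^{-19}k$. There are at most $2R$ test lists. Hence we can fix the tails, with all factors in $\operatorname{supp}\nu$, so that each of these numbers is at most $R^{-17}k$.

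\emph{Step 2.} Let $T$ be block $\lambda$ of list $\mathrm I_\lambda$. Let $\mathcal C$ be the span of its right singular vectors with singular values below $\sigma_0$. Apply Lemma~\ref{lem:vol} with the coordinate vectors as candidates. It gives a set $J$ of $\dim\mathcal C$ coordinates with $\|P_Jy\|\ge\|y\|/(2kR)$ on $\mathcal C$. Suppose that $P_Jx=0$, and write $x=y+z$ with $y\in\mathcal C$ and $z\perp\mathcal C$. Then $\|y\|\le2kR\|z\|$, and so
\[
\|Tx\|\ge\sigma_0\|z\|\ge\sigma_1\|x\|,\qquad\sigma_1=\frac{\sigma_0}{4kR}.
\]
For every $\lambda$, delete the pieces that contain a coordinate in $J$. At most $R^{-16}k$ pieces are deleted in all. The number of remaining orbits of shape $\alpha$ is at least
\[
\Big((1-\beta)k-R+\big(1+\tfrac1{2R}\big)\beta k-R^{-16}k\Big)w(\alpha)\ge k\,w(\alpha).
\]
The main pieces supply at most $kw(\alpha)$ of them. We can thus delete further absorbers until there are exactly $kw(\alpha)$ orbits of each shape. By \eqref{eq:young}, every $T_\lambda$ is now square. Let $T_\lambda'$ be $T_\lambda$ without the absorbers of shape $\lambda$. It is bounded below by $\sigma_1$.

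Let $n\le R^{O(1)}$ be the number of pieces, and put $\delta_*=\sigma_1/(2t\sqrt n)$. For a tail $v$, let $O(v)$ be the set of $t$-words whose factors are within $\delta_*$ of those of $v$. Replacing every $v_i$ by any element of $O(v_i)$ changes a block by at most $t\delta_*\sqrt n$ in norm. Consequently, for all such replacements,
\begin{equation}\label{eq:A}
\|T_\lambda'x\|\ge\tfrac12\sigma_1\|x\|\qquad\text{for all }\lambda\text{ and }x.
\end{equation}
Nevertheless, each $O(v_i)$ spans $\C^k$:
\begin{equation}\label{eq:span}
\sup_{v'\in O(v_i)}|y^*v'|\ge\sigma_2\|y\|,\qquad\sigma_2=\big(\delta_*^{C_0}/\sqrt m\big)^t=e^{-O(\log^2R)} .
\end{equation}
This follows by induction on the number of factors. Write $y=\sum_ay_a\otimes e_a$, choose the first $t-1$ factors for the largest $y_a$, and then choose the last factor by (H3).

\emph{Step 3.} Let $F$ be block $\lambda$ of list $\mathrm{II}_\lambda$, with the deleted pieces removed. At most $R^{-15}k$ columns have been removed. Hence the spectral subspace $\mathcal C$ of $FF^*$ for the eigenvalues below $\sigma_0^2$ has dimension $c\le2R^{-15}k$. At least $\beta k-R^{-16}k\ge c$ of the bundles reserved for $\lambda$ are intact. Select $c$ of them.

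To a bundle, associate the candidates $z\otimes v'$, where $z$ is a column of $Y_{B_i,\lambda}$ for a piece $B_i$ of the bundle and $v'\in O(v_i)$. We have $\E P_B\succeq(1/\ell-2\ell\eta)I$, and the values missing from a bundle have total probability at most $1/R$. For a unit vector $y\in H_\lambda\otimes\C^k$, some piece of the bundle therefore satisfies $\|(Y_{B_i,\lambda}^*\otimes I)y\|^2\ge1/R$. One of its columns satisfies $\|(z^*\otimes I)y\|\ge1/R$. By \eqref{eq:span}, Lemma~\ref{lem:vol} applies with $\sigma=\sigma_2/R$. It selects one candidate $z\otimes v'$ from each bundle, and we make $v'$ the new tail of the corresponding piece. Different shapes use different bundles, and no $F$ involves a bundle, so these choices do not interfere.

Let $Z$ be the matrix of the selected candidates. Suppose that $y$ is orthogonal to the columns of all main pieces in $T_\lambda$. Write $y=y_1+y_2$ with $y_1\in\mathcal C$ and $y_2\perp\mathcal C$. Only the auxiliary columns contribute to $F^*y$, and $Z^*y=0$. Thus
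\[
\sigma_0\|y_2\|\le\|F^*y\|\le\sqrt k\,\|(h_\lambda^*\otimes I)y\|,\qquad
\frac{\sigma_2}{2R\sqrt k}\|y_1\|\le\|Z^*y_1\|=\|Z^*y_2\|\le\sqrt k\,\|y_2\| .
\]
For all such $y$ it follows that
\begin{equation}\label{eq:B}
\|(h_\lambda^*\otimes I)y\|\ge\sigma_3\|y\|,\qquad\sigma_3=e^{-O(\log^2R)} .
\end{equation}
The main pieces are not moved again.

\emph{Step 4.} Order the shapes so that $\alpha$ precedes $\lambda$ whenever $\lambda\unrhd\alpha$ and $\lambda\ne\alpha$. An absorber of shape $\alpha$ contributes only to blocks $\lambda\unrhd\alpha$. When $\lambda$ is reached, the matrix $T'_\lambda$ is therefore in its final state.

Put $\mathcal C=(\ran T_\lambda')^\perp$. The matrix $T_\lambda$ is square, and each absorber of shape $\lambda$ contributes the single column $h_\lambda\otimes v_i$. By \eqref{eq:A}, the number of these absorbers is exactly $\dim\mathcal C$. By \eqref{eq:span} and \eqref{eq:B}, Lemma~\ref{lem:vol} applies to the candidate sets $h_\lambda\otimes O(v_i)$ with $\sigma=\sigma_2\sigma_3$. Choose the tails of these absorbers accordingly. Then \eqref{eq:tri} and \eqref{eq:A} give
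\[
\|T_\lambda^{-1}\|\le e^{O(\log^2R)} .
\]
Later shapes do not change $T_\lambda$, and $\|T_\lambda\|\le\sqrt n$.

\emph{Conclusion.} Write $B_i=J_iC_i$, where $J_i=\bigoplus_\lambda Y_{B_i,\lambda}\otimes I$ is an isometry onto $\ran B_i$. The square matrix $C_i$ has the singular values of $B_i$. Up to unitary factors, $[J_1\otimes v_1,J_2\otimes v_2,\dots]$ equals $\bigoplus_\lambda T_\lambda\otimes I$. Hence $\mathbf T$ is square, and Lemmas~\ref{lem:abs} and~\ref{lem:mainpiece}(c) give
\[
\kappa_{sD+t}\le\ell^{10pD}e^{O(\log^2R)}=m^{10psD}e^{o(D)} .
\]
Kronecker products show that $\kappa_{d+d'}\le\kappa_d\kappa_{d'}$, and $\kappa_1<\infty$ by (H1). Thus $\lim\kappa_d^{1/d}=\inf\kappa_d^{1/d}$. Letting $G\to\infty$ shows that this limit is at most $m^{10p}$. Since $p$ was arbitrary, it equals $1$.
\end{proof}

\section{Error Bounds and Examples}\label{sec:4}

\subsection{Comparative Analysis of Accuracy: Interpolation vs. Oversampling}

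\begin{corollary}\label{cor:leb}
Let $\Omega$ and $X$ be as in Section~\ref{sec:2}, and let $\varepsilon>0$. For all large $d$ there are $M$ interpolation points in $\Omega^d$ whose Lagrange functions satisfy
\[
\max_{x\in\Omega^d}\sum_\xi|\psi_\xi(x)|^2\le M^{2\varepsilon},\qquad\max_{x\in\Omega^d}\sum_\xi|\psi_\xi(x)|\le M^{1/2+\varepsilon}.
\]
\end{corollary}

\begin{proof}
By (A5), there is a measure $\mu$ with $K\le m$ on $\Omega$. Since $\int K\,d\mu=m$, we have $K=m$ on its support. Apply Theorem~\ref{thm:main} in the neighbourhood $\{K>m^{1-\varepsilon}\}$. For $f\in X^{\otimes d}$ and $x\in\Omega^d$,
\[
|f(x)|^2\le M\|f\|_{L^2(\mu^d)}^2\le M^{1+\varepsilon}\sum_\xi\frac{|f(\xi)|^2}{K_d(\xi)}\le M^{2\varepsilon}\sum_\xi|f(\xi)|^2 .
\]
The choice $f(\xi)=\overline{\psi_\xi(x)}$ gives the first bound. The second follows by the Cauchy--Schwarz inequality.
\end{proof}

The first maximum is always at least $1$, and Fej\'er's problem asks for points at which it equals $1$. Corollary~\ref{cor:leb} attains this value up to a factor $M^{o(1)}$.

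\begin{corollary}\label{cor:l2}
In the setting of Theorem~\ref{thm:main}, suppose that $\sum_j|f_j|^2=1$ on $\Omega$ for finitely many $f_j\in X$. This holds if $1\in X$ or if $K$ is constant. Then the mask of Theorem~\ref{thm:main} satisfies
\[
\|f-\mathcal I_\Xi f\|_{L^2(\mu^d)}\le(1+M^{\varepsilon})\min_{g\in X^{\otimes d}}\|f-g\|_\infty\qquad\text{for all }f\in C(\Omega^d).
\]
\end{corollary}

\begin{proof}
Sum the upper bound in \eqref{eq:mz} over all products $f_{j_1}\otimes\dots\otimes f_{j_d}$. This gives $\sum_\xi1/K_d(\xi)\le M^\varepsilon$. The lower bound then gives $\|\mathcal I_\Xi(f-g)\|_{L^2}\le M^\varepsilon\|f-g\|_\infty$. Finally, $f-\mathcal I_\Xi f=(f-g)-\mathcal I_\Xi(f-g)$.
\end{proof}

Table~\ref{tab} compares these bounds with the results for general spaces.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Method} & \textbf{Samples} & \textbf{$L^2$ error} & \textbf{Uniform error}\\ \hline
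Interpolation, general spaces \cite{DC,Novak} & $M$ & $O(M)$ & $O(M)$\\ \hline
Least squares, general spaces \cite{DC,KPUU} & $2M$ & $O(1)$ & $O(M^{1/2})$\\ \hline
Interpolation, analytic $X^{\otimes d}$, $d\to\infty$ & $M$ & $M^{o(1)}$ & $M^{1/2+o(1)}$\\ \hline
\end{tabular}
\caption{Upper bounds for the error divided by the best uniform error. The two error columns may use different points. The last $L^2$ entry needs the hypothesis of Corollary~\ref{cor:l2}.}\label{tab}
\end{table}

\subsection{Examples}

\subsubsection{Example 1}
Let $E\subset\mathbb Z^n$ be finite, with at least two elements. Let $X$ be spanned by the exponentials on the torus with frequencies in $E$, and let $\mu$ be the Haar measure. Here $K$ is constant. Theorem~\ref{thm:main} says that $\ell^2(E^d)$ has a basis of exponentials with condition number $|E^d|^{o(1)}$. Product bases, as considered for finite groups in \cite{FMS}, can be exponentially worse. For $E=\{0,1,3\}$, two normalized columns in one direction have an inner product of modulus $|1+z+z^3|/3$ with $|z|=1$. This is bounded away from zero. Indeed, a zero would force $z$ and $z^3$ to be the two primitive cube roots of unity, which is impossible. Every grid therefore has condition number at least $M^c$, for some fixed $c>0$.

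\subsubsection{Example 2}
This is an analytic form of the standard example for the sharpness of the general linear bound (cf.\ \cite{Novak}). Let $X$ consist of the polynomials of degree at most $m$ with $f(0)+\dots+f(m)=0$, and let $\Omega=\bigcup_{i=0}^m[i,i+h]$ with $h$ small. Any $m$ points miss some interval $[j,j+h]$. The function $f\in X$ with $f(j)=m$ and $f(i)=-1$ for $i\ne j$ shows that their Lebesgue constant is at least $m/(1+O(h))$. Given $\varepsilon>0$, for small $h$ every grid thus has Lebesgue constant at least $M^{1-\varepsilon}$. Corollary~\ref{cor:leb} gives at most $M^{1/2+o(1)}$ for the same space.

\subsubsection{Example 3}
Let $X$ be the linear forms on the unit sphere of $\mathbb R^m$, with the uniform measure $\mu$. Averaging any bounded projection from $C(\Omega^d)$ onto $X^{\otimes d}$ over $O(m)^d$ gives the orthogonal projection and does not increase the norm \cite{Rudin}. That projection has kernel $\prod_lm\langle x_l,y_l\rangle$, so its norm is
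\[
\Big(m\int|\langle x,e_1\rangle|\,d\mu(x)\Big)^d\ge(2m/\pi)^{d/2}=M^{\frac12-\frac{\log(\pi/2)}{2\log m}} .
\]
Hence the exponent $1/2$ in Corollary~\ref{cor:leb} cannot be replaced by a smaller number independent of $X$. This remains true for linear projections that use any number of samples.

\section{Conclusion}

For tensor powers of a fixed analytic basis, exponential ill-conditioning comes from the choice of a rectangular grid and can be avoided with the same number of samples. Exactly $M$ points achieve condition number $M^{o(1)}$, and suitable points have Lebesgue constant at most $M^{1/2+o(1)}$. The mechanism is permutation symmetry. It confines the hard part of the selection to very small blocks and orders these blocks triangularly.

The proof needs very large $d$ and does not give a practical selection algorithm. The masks also lack the Kronecker structure that makes grids fast to use. Finally, (H2) and (H3) exclude a fixed finite mesh, although the coordinates can be kept arbitrarily close to one. We leave open whether Theorem~\ref{thm:words} holds under (H1) alone, which would cover DEIM, and whether $\kappa_d$ can be bounded by a polynomial in $d$.

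\appendix
\section{Standard Results}

\begin{itemize}
\item[(A1)] \emph{Efron--Stein inequality} \cite{BLM}. Let $F$ be a bounded matrix-valued function of independent variables, and let $F_j$ not depend on the $j$-th variable. Then $\E\|F-\E F\|_F^2\le\sum_j\E\|F-F_j\|_F^2$.

\item[(A2)] \emph{Burkholder--Rosenthal inequality} \cite{Bur}. For martingale differences $D_j$ and $q\ge2$,
\[
\E\Big|\sum_jD_j\Big|^q\le C_q\,\E\Big(\sum_j\E(D_j^2\mid\mathcal F_{j-1})\Big)^{q/2}+C_q\sum_j\E|D_j|^q .
\]

\item[(A3)] \emph{Matrix Bernstein inequality} \cite{Tropp}. Let $A_i$ be independent centred Hermitian $n\times n$ matrices with $\|A_i\|\le b$ and $\|\sum_i\E A_i^2\|\le v$. Then $\Pr(\|\sum_iA_i\|\ge x)\le2n\exp(-x^2/(2v+2bx/3))$.

\item[(A4)] \emph{Schur--Weyl duality and Young's rule} \cite{FH}. We have $(\C^\ell)^{\otimes L}=\bigoplus_\lambda H_\lambda\otimes[\lambda]$, over the partitions of $L$ into at most $\ell$ parts. The $H_\lambda$ are irreducible under $U(\ell)$, the $[\lambda]$ are inequivalent irreducible representations of $\mathfrak S_L$, and $\sum_\lambda(\dim H_\lambda)^2=\binom{L+\ell^2-1}{L}$. The permutation representation on strings with letter multiplicities $\alpha$ contains $[\alpha]$ once, and contains $[\lambda]$ only if $\lambda\unrhd\alpha$. The statements for $\mathfrak S_L^G$ follow by taking tensor products.

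\item[(A5)] \emph{Kiefer--Wolfowitz theorem} \cite{KW}; for complex spaces see \cite[Proposition 9]{KPUU}. For an $m$-dimensional space of continuous functions on a compact set, there is a probability measure $\mu$ such that $\|f\|_\infty^2\le m\|f\|_{L^2(\mu)}^2$ on the space.
\end{itemize}

\section{Proof of the Scaling Lemma}\label{app:scale}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Write $P=YY^*$ with $Y$ an isometry. Minimize
\[
\E\log\det(Y^*\Theta Y)-\rho\log\det\Theta
\]
over the compact convex set $I\preceq\Theta\preceq eI$, and let $\Theta=e^S$ be a minimizer. For $0\le t\le1$, let $P_t$ be the projection onto $e^{tS/2}\ran P$. Put $\Delta=\E P_1-\rho I$, which is traceless, and suppose that $\Delta\ne0$.

The gradient at the minimizer is $\nabla=\Theta^{-1/2}\Delta\Theta^{-1/2}$. By the first-order condition, $\Theta$ minimizes $\Theta'\mapsto\tr(\nabla\Theta')$ over the same set. Thus $\Theta=I$ on the positive spectral subspace of $\nabla$, and $\Theta=eI$ on the negative one. It follows that the positive part of $\Delta$ is supported in $\ker S$, and the negative part in $\ker(S-I)$. Both parts have the same non-zero trace. Hence $0$ and $1$ are eigenvalues of $S$, and
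\begin{equation}\label{eq:kkt}
\tr\big(f(S)\Delta\big)\le0\qquad\text{for every non-decreasing }f.
\end{equation}

Let $y(x)$ be either $\max(x-\frac12,0)$ or $\min(x-\frac12,0)$, chosen so that $y(S)$ has rank at most $r/2$. Then $\|y(S)\|=\frac12$. Put $q=\lceil\log2r\rceil$, $f=y^{2q-1}$ and $A=y(S)^q$. The function $f$ is non-decreasing. The squared derivative of $y^q$ is at most $qf'$, so the Cauchy--Schwarz inequality gives
\[
\big(y(a)^q-y(b)^q\big)^2\le q(a-b)\big(f(a)-f(b)\big).
\]
We have $\frac{d}{dt}P_t=\frac12\big((I-P_t)SP_t+P_tS(I-P_t)\big)$. In an eigenbasis of $S$, with eigenvalues $x_a$, this yields
\[
\frac{d}{dt}\tr\big(f(S)P_t\big)=\frac12\sum_{a,b}|(P_t)_{ab}|^2(x_a-x_b)\big(f(x_a)-f(x_b)\big)\ge\frac1{2q}\|[P_t,A]\|_F^2 .
\]
Since $A$ commutes with $S$,
\[
(I-P)AP=(I-P)e^{-tS/2}\,(I-P_t)AP_t\,e^{tS/2}P .
\]
As $\|[P,A]\|_F^2=2\|(I-P)AP\|_F^2$, we get $\|[P,A]\|_F^2\le e\|[P_t,A]\|_F^2$. The rank of $A$ is at most $r/2$, so its traceless part has squared norm at least $\frac12\|A\|_F^2$. Integrating in $t$ and using both hypotheses, we obtain
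\[
\tr\big(f(S)\Delta\big)\ge\frac{\chi}{4eq}\|A\|_F^2-\epsilon\tr|f(S)| .
\]
Split the eigenvalues according to whether $|y(x_a)|\ge\frac14$. Since $r\le4^q$ and $\|A\|_F^2\ge4^{-q}$,
\[
\tr|f(S)|\le4\|A\|_F^2+r\,4^{1-2q}\le8\|A\|_F^2 .
\]
We have $\chi>100q\epsilon\ge32eq\epsilon$, so $\tr(f(S)\Delta)>0$. This contradicts \eqref{eq:kkt}. Therefore $\Delta=0$.
\end{proof}

\end{document}
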